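\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\ark}{\overline{\operatorname{rk}}}

\title{A Short Proof of the Asymptotic Equivalence of\\
Immediate and Deferred Acceptance\\
in One-to-One Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ truthful students with independent, uniformly random preferences are assigned to $n$ one-seat schools with arbitrary fixed priorities. Ortega (2026) proved that the expected average rank under Immediate Acceptance (IA, the Boston mechanism) is then asymptotic to $\log n$, as it is under Deferred Acceptance (DA). We give a short proof in which both the upper and the lower bound come from one exact identity. It uses no coupling, no concentration estimate and no case analysis. With one more lemma, the argument shows that the expected average ranks of IA and DA in this market differ by at most $2$, for every $n$.
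\end{abstract}

\section{Introduction}

A school choice mechanism turns students' preferences and schools' priorities into an assignment of seats. In two of the best-known mechanisms, students apply down their lists in rounds. Under Immediate Acceptance (IA), a seat is never taken back once it is given. Under Deferred Acceptance (DA), a later applicant with higher priority can displace its holder \citep{gale1962}. With truthful reports IA is Pareto-efficient while DA need not be, so one might expect IA to place students much better.

\citet{ortega2026} showed that, to first order, it does not. With $n$ students, $n$ one-seat schools, independent uniform preferences and any fixed priorities, IA's expected average rank is asymptotic to $\log n$, which is also DA's. The purpose of this note is to give a simpler proof of his theorem.

The existing proof follows the analysis of DA by \citet{wilson1972} and \citet{knuth1976}. The mechanism stops once every school has been applied to. If students could repeat themselves, this would be the coupon-collector problem and would take $nH_n$ applications on average, where $H_n=1+\frac12+\dots+\frac1n$. The difficulty is to show that forbidding repetitions saves little. Ortega does so by coupling IA with infinite streams of independent draws and estimating the mean and variance of a partial collection time. He then treats two cases, according to whether more than about $(\log n)^2$ schools are still vacant after about $2n/\log n$ rounds.

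We instead express the saving exactly. Let $U_k$ be the number of schools vacant at the start of round $k$. The idea is to follow the harmonic number $H_{U_k}$ rather than $U_k$ itself. When $v$ schools have had no applicant, an application in round $k$ reaches one of them with probability $v/(n-k+1)$, and doing so lowers $H_v$ by $1/v$. The factor $v$ cancels, so all applications in a round make the same expected progress. Summing over the rounds gives
\[
\text{IA's expected average rank}\;=\;H_n-\frac1n\sum_{k=2}^{n}\E[H_{U_k}].
\]
The average rank is the mean of $U_1,\dots,U_n$, while the correction term is roughly the mean of their logarithms. The correction is therefore of lower order than the quantity being estimated, and the theorem follows.

Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:extensions}, which is not needed for it, shows that in the same market the expected average ranks of IA and DA both lie between $H_n-2$ and $H_n$.

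\paragraph{Positioning in the Literature.}
\citet{abdulkadiroglu2003} brought IA into the study of school choice. For DA in random markets, the upper bound $H_n$ is due to \citet{wilson1972}. \citet{knuth1976} and \citet{pittel1989} obtained precise results when priorities are also uniformly random, and \citet{knoblauch2007} proved the $\log n$ asymptotics for arbitrary priorities.

\citet{pritchard2023} found the limiting share of students to whom IA gives their $k$-th choice, for each fixed $k$ and a common priority order. Their analysis uses the fact that an applicant in round $k$ chooses uniformly among $n-k+1$ schools, including all the vacant ones. We use it too.

The closest work is \citet{ortega2026}, to whom the limit in Theorem~\ref{thm:main} is due. We keep his device of revealing a round's applications one at a time, and the probability $v/(n-k+1)$ is that of his Lemma~1; we rederive it below. Rescaling a process so that its expected progress no longer depends on its state is the standard idea behind variable drift analysis, where coupon collection is a basic example \citep[Section~3.2]{lengler2017}. What we add is the observation that this rescaling, summed over IA's rounds, gives an identity whose correction term is controlled by the average rank itself. Ortega also treats IA with skips and many-to-one markets, which we do not revisit.

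\section{Model and Main Result}
\label{sec:model}

There are $n$ students and $n$ schools, each with one seat. Every school has a strict priority order over the students, and the profile $\triangleright$ of these orders is arbitrary and fixed. Every student has a strict preference order over all the schools and reports it truthfully. These $n$ orders are independent and uniformly distributed. We write $\E_{\triangleright}$, or simply $\E$, for expectation over them.

IA runs in rounds until everyone is matched. In round $k$, each unmatched student applies to her $k$-th choice. Each vacant school that receives applications permanently admits the applicant with the highest priority, and all other applications are rejected.

A student assigned to her $r$-th choice has \emph{rank} $r$, and $\ark^{A}_n$ denotes the average of the $n$ ranks under mechanism $A$. We write $H_u=\sum_{j=1}^u 1/j$, with $H_0=0$. Logarithms are natural.

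\begin{theorem}\label{thm:main}
For every $n$ and every priority profile $\triangleright$,
\[
H_n-\log H_n-1\;\le\;\E_{\triangleright}\bigl[\ark^{\IA}_n\bigr]\;\le\;H_n.
\]
In particular, for every sequence of priority profiles $(\triangleright_n)$,
\[
\lim_{n\to\infty}\frac{\E_{\triangleright_n}\bigl[\ark^{\IA}_n\bigr]}{\log n}=1.
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{One round}

Let $U_k$ be the number of students unmatched after $k-1$ rounds, and call a school \emph{unseen} until it receives its first application. Between rounds, the vacant schools are exactly the unseen ones, so round $k$ starts with $U_k$ applicants and $U_k$ unseen schools. We have $U_1=n$. Also $U_{n+1}=0$, since a student rejected $n$ times would leave no school unseen. A student of rank $r$ applies in rounds $1,\dots,r$, so
\begin{equation}\label{eq:rank}
\rho:=\E\bigl[\ark^{\IA}_n\bigr]=\frac1n\sum_{k=1}^n\E[U_k].
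\end{equation}
Write $h_k=\E[H_{U_k}]$, so that $h_1=H_n$ and $h_{n+1}=0$.

\begin{lemma}\label{lem:round}
For $1\le k\le n$, we have $\E[U_k]=(n-k+1)(h_k-h_{k+1})$.
\end{lemma}

\begin{proof}
Condition on the first $k-1$ rounds, and reveal the $U_k$ applications of round $k$ one at a time, in a fixed order. Let $V$ be the current number of unseen schools, which moves from $U_k$ to $U_{k+1}$ during the round. Each application lowers $V$ by at most one, so $V\ge1$ just before each of the $U_k$ applications.

At that moment, only an initial segment of each preference list has been revealed. Given all this information, the applicant's next choice is uniform over the $n-k+1$ schools she has not tried, and these include all $V$ unseen schools. If she picks an unseen school, $H_V$ falls by $1/V$; otherwise it is unchanged. The conditional expected fall is thus
\[
\frac{V}{n-k+1}\cdot\frac1V=\frac1{n-k+1}.
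\]
Adding over the $U_k$ applications and taking expectations gives $h_k-h_{k+1}=\E[U_k]/(n-k+1)$.
\end{proof}

\subsection{The upper bound}

Substitute Lemma~\ref{lem:round} into \eqref{eq:rank} and collect the coefficient of each $h_k$:
\begin{equation}\label{eq:identity}
\rho=\frac1n\sum_{k=1}^n(n-k+1)(h_k-h_{k+1})=H_n-\frac1n\sum_{k=2}^{n}h_k.
\end{equation}
Since every $h_k$ is nonnegative, $\rho\le H_n$.

\subsection{The lower bound}

For every integer $u\ge0$ and every real $x\ge1$,
\begin{equation}\label{eq:tangent}
H_u\le\log x+\frac ux.
\end{equation}
This is clear for $u=0$. For $u\ge1$ it follows from $H_u\le1+\log u$ and $\log(u/x)\le u/x-1$.

Apply \eqref{eq:tangent} with $u=U_k$ and $x=H_n$. By \eqref{eq:identity}, \eqref{eq:rank} and the upper bound,
\[
H_n-\rho\;\le\;\frac1n\sum_{k=1}^n h_k\;\le\;\log H_n+\frac{\rho}{H_n}\;\le\;\log H_n+1.
\]
As $H_n\sim\log n$, this completes the proof of Theorem~\ref{thm:main}.\qed

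\section{Extensions}
\label{sec:extensions}

We now include DA and reduce the error term to a constant, in the same market as before. In each round of DA, every student not held by a school applies to the best school she has not yet tried. Each school then holds the highest-priority student among its new applicants and the student it already holds, if any, and rejects the others.

\begin{theorem}\label{thm:constant}
For every $n$, every priority profile $\triangleright$ and each $A\in\{\IA,\DA\}$,
\[
H_n-2\;\le\;\E_{\triangleright}\bigl[\ark^{A}_n\bigr]\;\le\;H_n.
\]
\end{theorem}

The following consequence is immediate. It strengthens Corollary~1 of \citet{ortega2026}, where the difference is shown to be $o(\log n)$.

\begin{corollary}\label{cor:gap}
For every $n$ and every priority profile, the expected average ranks of IA and DA differ by at most $2$. Their ratio tends to $1$ along every sequence of priority profiles.
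\end{corollary}

For comparison, $H_n\approx9.79$ at $n=10{,}000$, where Ortega's simulations with random priorities give $8.44$ for IA and $9.74$ for DA.

Fix either mechanism, let $U_k$ be the number of applicants in round $k$ (zero after termination), and again put $h_k=\E[H_{U_k}]$. Under both mechanisms, a school that has received an application stays occupied, so round $k$ starts with $U_k$ unseen schools. The next lemma is a finite-market version of the $1/k$ bound that \citet{pritchard2023} prove, by a similar induction, for the limiting share of students who reach round $k$ of IA.

\begin{lemma}\label{lem:decay}
Under both IA and DA, $\E[U_k]\le n/k$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Given the earlier rounds, the $U_k$ applications of round $k$ are independent, and each reaches any given unseen school with probability at least $1/n$. That school stays unseen with probability at most $e^{-U_k/n}\le n/(n+U_k)$. Hence $\E[U_{k+1}]\le\E[f(U_k)]$, where $f(u)=nu/(n+u)$ is increasing and concave on $[0,\infty)$. Starting from $U_1=n$, Jensen's inequality and induction give
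\[
\E[U_{k+1}]\le f(\E[U_k])\le f(n/k)=\frac n{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Under either mechanism, a student's rank is the number of applications she makes, so $n\,\ark^A_n=\sum_{k\ge1}U_k$. There are at most $n^2$ rounds. An applicant in round $k$ has already tried some number $K\le\min\{k,n\}-1$ of schools. The computation in Lemma~\ref{lem:round}, with $n-K$ in place of $n-k+1$, shows that her application lowers $H_V$ by $1/(n-K)$ in conditional expectation. This is at least $1/n$, and for $k\le n$ it is at most $1/(n-k+1)$. Therefore
\begin{align*}
\E[U_k]&\le n\,(h_k-h_{k+1}) &&\text{for all }k\ge1,\\
\E[U_k]&\ge(n-k+1)(h_k-h_{k+1}) &&\text{for }1\le k\le n.
\end{align*}
Summing the first line gives the upper bound. Summing the second, and using $h_{n+1}\le h_1$, gives
\[
\E\bigl[\ark^A_n\bigr]\ge H_n-\frac1n\sum_{k=2}^{n+1}h_k\ge H_n-\frac1n\sum_{k=1}^{n}h_k.
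\]
For $k\le n$, Lemma~\ref{lem:decay} and \eqref{eq:tangent} with $x=n/k$ yield $h_k\le\log(n/k)+1$. Since $n^n/n!\le e^n$,
\[
\sum_{k=1}^nh_k\le\log\frac{n^n}{n!}+n\le2n.\qedhere
\]
\end{proof}

\section{Conclusion}

In a balanced one-to-one market with independent uniform preferences and truthful reports, IA's expected average rank equals the coupon collector's value $H_n$ minus an explicit correction. A one-line estimate of that correction proves Ortega's theorem. A slightly finer estimate shows that, whatever the fixed priorities and the size of the market, replacing DA by IA moves the average student by at most two positions in expectation.

\end{document}
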